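# On the storage capacity of deep networks with stochastic binary synapses

Claude

*Autonomous unpublished manuscript*

In the stochastic binary perceptron of Baldassi *et al.*, the training error vanishes as the synaptic noise disappears. Here we determine how much can be stored when the noise has to stay. We consider fully connected layered networks of sign neurons with independent ±1 synapses of adjustable mean. The synapses entering each neuron must have an average entropy of at least $s\in(0,1)$ bits. The data are $M$ uniformly random binary patterns with random labels, in dimension $\log^2M\le d\le\sqrt M/\log^3M$. As the error probability tends to zero, no such network stores more than $1-s$ patterns per synapse. We construct networks with twenty hidden layers, of very unequal widths, that reach every load below $1-s$. They are trained in polynomial time, and with high probability one draw of the weights classifies all the patterns. With at most one hidden layer, the capacity per synapse is zero.

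---

A binary synapse holds at most one bit, and a stochastic one spends part of that bit on noise. A network that wants to use the remainder faces two obstacles. Each neuron sees its synapses only through the sign of one noisy sum, and any circuit that corrects the errors is built from the same unreliable synapses. We show that, with enough layers, neither obstacle costs anything at leading order.

Baldassi *et al.* [1] train binary networks through the means $m$ of a factorized distribution $Q_m$ over the weights. In their perceptron experiments, the mean square $q_\star$ of these magnetizations approaches one as the training error goes to zero, so the trained network is almost deterministic. They also extend the model to deep networks with sign activations. We ask whether the noise must disappear, and what the best load is if it is kept.

Without noise, threshold networks with real weights memorize a number of patterns nearly proportional to their number of weights [2–4]. The closest result to ours is that of Harel *et al.* [5]. They fit $M$ labels with $(1+o(1))M+O(d^2\log M)$ deterministic $\{0,1\}$ weights at depth 14. In larger networks they leave many weights random by switching off the neurons that those weights feed. Our constraint forbids this way of isolating the noise, since it applies to every neuron.

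Computation with noisy components goes back to von Neumann [6]. For sufficiently weak gate noise, a constant-factor overhead suffices for almost all Boolean functions [7]. Zlokapa *et al.* [8] simulate formulas by noisy neural networks with polylogarithmic overhead, below a noise threshold. Varshney *et al.* [9] study the Shannon capacity of noisy synapses without building a decoder from them. Here we obtain the exact constant at every noise level, with the decoder included in the synapse count.

Consider widths $n_0=d,n_1,\dots,n_L,n_{L+1}=1$ and activities

$$z^{l+1}_j=\operatorname{sign}\Big(\sum_iW^l_{ji}z^l_i+b^l_j\Big),\qquad z^0=x,\tag{1}$$

with $\operatorname{sign}(0)=1$. There are $L$ hidden layers and $S=\sum_ln_ln_{l+1}$ synapses. The biases are real. Under $Q_m$, the weights $W^l_{ji}=\pm1$ are independent, with means $m^l_{ji}\in[-1,1]$. This is the deep model of Ref. [1].

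A synapse has entropy $h(m)=H_2((1+m)/2)$, where $H_2$ is the binary entropy in bits. We call a network *$s$-stochastic* if, for every neuron, $h$ averages at least $s$ over the incoming synapses. Every neuron then has $q_\star\le1-s^2$.

The training set $\mathcal D$ consists of $M$ independent uniform pairs $(x,y)\in\{\pm1\}^d\times\{\pm1\}$. The architecture, meaning the list of widths, is chosen before $\mathcal D$ is drawn. A network *$\delta$-stores* $\mathcal D$ if it misclassifies each pattern with $Q_m$-probability at most $\delta$. A *solution* is a configuration $W$ that classifies all the patterns correctly. Asymptotic statements refer to $M\to\infty$, and the proofs of the three theorems are in the Supplementary Material (SM).

*Capacity of Deep Networks.* Our main result is the following construction.

**Theorem 1.** *Fix $s\in(0,1)$ and $0<\alpha<1-s$. Let $M$ be large and $\log^2M\le d\le\sqrt M/\log^3M$. There are an architecture with $L=20$ and $S\le M/\alpha$, and a randomized procedure that returns an $s$-stochastic network, such that with probability at least $1-1/M$,*

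$$Q_m(W\text{ is a solution})\ge1-1/M.\tag{2}$$

*The biases, and the magnetizations of all layers but one, do not depend on $\mathcal D$. Given a design that depends only on $(s,\alpha,M,d)$, the procedure uses polynomially many arithmetic operations in $M$.*

No choice of depth, widths or algorithm improves the constant.

**Theorem 2.** *Fix $s\in(0,1)$ and $\delta\in(0,1/2)$. For any architecture, with probability $1-o(1)$, an $s$-stochastic network can $\delta$-store $\mathcal D$ only if*

$$\frac MS\le\frac{1-s}{1-H_2(\delta)}+o(1).\tag{3}$$

In the range of $d$ covered by Theorem 1, the capacity at vanishing error is therefore

$$\alpha_c(s)=1-s.\tag{4}$$

*Shallow Networks.* Depth is necessary for a positive capacity.

**Theorem 3.** *For each $s\in(0,1)$ there are $C,\delta_0>0$ with the following property. Let $d\ge\log^2M$ and $1/M\le\delta\le\delta_0$. For any architecture with $L\le1$, with probability $1-o(1)$, an $s$-stochastic network can $\delta$-store $\mathcal D$ only if*

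$$\frac MS\le\frac{C}{\log(1/\delta)}.\tag{5}$$

One hidden layer thus needs at least of order $M\log M$ synapses to achieve Eq. (2). The proof uses only the bound $q_\star\le1-s^2$. The flow $q_\star\to1$ observed in Ref. [1] is therefore forced on any perceptron algorithm that makes every error probability vanish at fixed load.

*Learning at fixed entropy.* We outline the construction. Almost all synapses enter one layer of memory neurons. The earlier layers turn $x$ into a key $a\in\{\pm1\}^N$. A memory neuron fires when its field $a\cdot W/\sqrt N$ exceeds a threshold just below a large constant $t$.

Keys are processed in stages. Suppose that a neuron currently has mean squared magnetization $q$. Adding $t(1-m_i^2)a_i/\sqrt N$ to each $m_i$ raises the field of $a$ by $(1-q)t$. It also removes about $(1-q)t^2/2$ nats of synaptic entropy.

This update reaches the threshold only if the field is already near $qt$, which holds for a fraction of about $e^{-qt^2/2}$ of the neurons. The neurons made to fire can be as rare as about $e^{-t^2/2}$ before accidental firing interferes. Choosing one of them among the eligible neurons therefore conveys $(1-q)t^2/2$ nats. Information is gained at the same rate as entropy is lost, for every $q$, which gives Eq. (4).

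Exploiting interference known to the writer is the idea of dirty-paper coding [10], here in the opportunistic form of Liu and Viswanath [11]. The advantage of a high threshold is known for one-bit receivers [12]. The update is a discrete form of stochastic localization [13], and its analysis resembles incremental message passing [14].

A further difficulty is to produce the keys with $o(S)$ noisy synapses. We use approximate Hadamard vectors, obtained from the polynomial approximation of parity [15]. An exact symmetry of the learning rule makes the approximation errors harmless.

*Entropy of the solution space.* For the perceptron, Ref. [1] associates $Q_m$ with exponentially rare regions of solutions. In the networks of Theorem 1, $Q_m$ accounts for almost all the entropy of the solution set.

To see this, take $\alpha=1-s-\gamma$. The biases are fixed, so the expected number of solutions is $2^{S-M}\le2^{(s+\gamma)S}$. Let $Q'$ be $Q_m$ conditioned on being a solution. By Eq. (2), its entropy is at least $sS-1-S/M$ bits. Markov's inequality then gives, with probability at least $1-2/M$,

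$$\mathrm{KL}\big(Q'\,\big\|\,\text{uniform law on solutions}\big)\le\gamma S+O(\log M)\ \text{ bits}.\tag{6}$$

Here $\gamma>0$ is arbitrarily small, and the architecture depends on it.

*Conclusions.* For random data in the stated range of dimensions, the load and the synaptic entropy of a deep network can add up to nearly one bit per synapse, and no more. With at most one hidden layer, any fixed entropy rules out reliable storage at positive load.

The construction has large constants, and its widest layer has $M^{1-o(1)}$ neurons. We make no claim about gradient descent or generalization. The least depth at which Eq. (4) holds remains open.

[1] C. Baldassi, F. Gerace, H. J. Kappen, C. Lucibello, L. Saglietti, E. Tartaglione and R. Zecchina, arXiv:1710.09825.
[2] E. B. Baum, J. Complexity **4**, 193 (1988).
[3] R. Vershynin, arXiv:2001.06938.
[4] S. Rajput, K. Sreenivasan, D. Papailiopoulos and A. Karbasi, arXiv:2106.07724.
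[5] I. Harel, W. M. Hoza, G. Vardi, I. Evron, N. Srebro and D. Soudry, arXiv:2410.19092.
[6] J. von Neumann, in *Automata Studies* (1956).
[7] N. Pippenger, *On networks of noisy gates*, FOCS (1985).
[8] A. Zlokapa, A. K. Tan, J. M. Martyn, I. R. Fiete, M. Tegmark and I. L. Chuang, arXiv:2202.12887.
[9] L. R. Varshney, P. J. Sjöström and D. B. Chklovskii, Neuron **52**, 409 (2006).
[10] M. Costa, *Writing on dirty paper*, IEEE Trans. Inf. Theory (1983).
[11] T. Liu and P. Viswanath, *Opportunistic orthogonal writing on dirty paper*, IEEE Trans. Inf. Theory (2006).
[12] T. Koch and A. Lapidoth, *At low SNR, asymmetric quantizers are better*, IEEE Trans. Inf. Theory (2013).
[13] R. Eldan, Geom. Funct. Anal. **23**, 532 (2013).
[14] A. Montanari, *Optimization of the Sherrington–Kirkpatrick Hamiltonian*, FOCS (2019).
[15] J. Aspnes, R. Beigel, M. Furst and S. Rudich, Combinatorica **14**, 135 (1994); J. Alman and R. Williams, *Probabilistic rank and matrix rigidity*, STOC (2017).
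[16] D. Freedman, Ann. Probab. **3**, 100 (1975).
[17] M. H. Yassaee, M. R. Aref and A. Gohari, *Achievability proof via output statistics of random binning*, IEEE Trans. Inf. Theory (2014).
[18] M. Dietzfelbinger and R. Pagh, *Succinct data structures for retrieval and approximate membership*, ICALP (2008).
[19] D. McAllester, *PAC-Bayesian model averaging*, COLT (1999).
[20] P. L. Bartlett, IEEE Trans. Inf. Theory **44**, 525 (1998).

---

# Supplementary Material

## CONTENTS

I. Learning rule for a single neuron
II. Fields at the end of learning
III. Writing and reading symbols
IV. From symbols to patterns
V. The deep network
VI. Bound for arbitrary depth
VII. Bound for shallow networks

Sections I–V prove Theorem 1. In them we fix $0<\epsilon<s^2/100$, and constants in $O(\epsilon)$ depend only on $s$. The parameter $t$ is a large constant, and the limit $N\to\infty$ is always taken first. We write $o(1)$ for that limit, and $o_t(1)$ for $t\to\infty$, uniformly in the stage $\tau$. A quantity is *negligible* if it is at most $e^{-ct^2}$ for large $t$, with $c=c(s,\epsilon)>0$.

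The standard inequality $h(m)\le\sqrt{1-m^2}$ and Jensen's inequality give, for any average $\mathbb E$,

$$\mathbb E\,h(m)\ge s\quad\Longrightarrow\quad\mathbb E(1-m^2)\ge s^2.\tag{S1}$$

We also use Freedman's inequality [16]. A martingale started at zero, with increments bounded by $a$ and predictable variance at most $v$, exceeds $x>0$ with probability at most $\exp[-x^2/(2v+2ax)]$.

## I. LEARNING RULE FOR A SINGLE NEURON

In this Section we define a scalar Markov chain, and then a learning rule whose coordinates follow it.

Let $\lambda=e^{-(1-3\epsilon)t^2/2}$, and let $[x]_\epsilon$ denote $x$ clipped to $[-\epsilon,\epsilon]$. Start from $\mu_0=0$. With $q_\tau=\mathbb E\mu_\tau^2$ and independent standard Gaussians $Z,Z_\tau$, set

$$\theta_\tau=e^{-(1-q_\tau-5\epsilon)t^2/2},\qquad\pi_\tau(g)=\min\{\lambda e^{tg-q_\tau t^2/2},\ \theta_\tau\},$$

$$\Delta_\tau=t^2\,\mathbb E\big[\pi_\tau(1-\pi_\tau)(\sqrt{q_\tau}Z)\big],\qquad\mu_{\tau+1}=\mu_\tau+(1-\mu_\tau^2)\big[\sqrt{\Delta_\tau}Z_\tau\big]_\epsilon.$$

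The chain stays in $(-1,1)$, because for $|x|\le\epsilon$,

$$1-\big(m+(1-m^2)x\big)^2=(1-m^2)\big(1-(1+m)x\big)\big(1+(1-m)x\big)\ge(1-2\epsilon)(1-m^2).\tag{S2}$$

Let $s_\tau=\mathbb Eh(\mu_\tau)$, and let $T$ be the first index with $s_{T+1}\le s$. For $\tau\le T$, Eq. (S1) gives $1-q_\tau\ge s^2$, so $\theta_\tau$ is negligible.

The density $e^{tg-q_\tau t^2/2}$ turns $\mathcal N(0,q_\tau)$ into $\mathcal N(q_\tau t,q_\tau)$. The cap $\theta_\tau$ is active only when $g>(q_\tau+\epsilon)t$. Hence

$$(1-e^{-\epsilon^2t^2/2})\lambda\le\mathbb E\pi_\tau(\sqrt{q_\tau}Z)\le\lambda.\tag{S3}$$

It follows that $\Delta_\tau=(1-o_t(1))t^2\lambda$, and that

$$q_{\tau+1}-q_\tau=(1-o_t(1))\,t^2\lambda\,\mathbb E(1-\mu_\tau^2)^2.\tag{S4}$$

The right side is at least $s^4t^2\lambda/2$, so $T\le1/\lambda$ for large $t$.

Since $h''(m)=-1/((1-m^2)\log2)$, Taylor's formula and Eq. (S2) give

$$s_\tau-s_{\tau+1}\le\frac{(1-q_\tau)t^2\lambda}{2(1-2\epsilon)\log2}.$$

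The left sides for $0\le\tau\le T$ sum to at least $1-s$, and the term $\tau=T$ is negligible. Using $1-q_\tau-5\epsilon\ge(1-5\epsilon/s^2)(1-q_\tau)$, we obtain

$$\lambda\sum_{\tau<T}\log_2(1/\theta_\tau)\ge1-s-O(\epsilon).\tag{S5}$$

We now define the neuron. Let $N=2^p$, and index the coordinates by $\mathbb F_2^p$. Products of vectors are entrywise, $\langle v\rangle=N^{-1}\sum_iv_i$, and $\chi_k(i)=(-1)^{k\cdot i}$. Draw independent uniform sign vectors $\sigma=(\sigma^0,\dots,\sigma^{T-1})$. The *keys* of stage $\tau$ are the orthogonal vectors

$$a^{\tau k}=\sigma^\tau\chi_k,\qquad k\in\mathbb F_2^p.$$

Start from $m^0=0$. At stage $\tau<T$, compute $\pi_{\tau k}=\pi_\tau(a^{\tau k}\cdot m^\tau/\sqrt N)$ and draw conditionally independent variables $U_{\tau k}\sim\mathrm{Bernoulli}(\pi_{\tau k})$. With $u^\tau=1-(m^\tau)^2$, update

$$\xi^\tau=\frac t{\sqrt N}\sum_k(U_{\tau k}-\pi_{\tau k})a^{\tau k},\qquad m^{\tau+1}=m^\tau+u^\tau[\xi^\tau]_\epsilon.\tag{S6}$$

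Limits of random quantities below are in probability unless stated otherwise.

**Lemma 1.** *Let $v,v'\in[-1,1]^N$ be jointly independent of $\sigma^\tau$. Suppose that $\langle v^2\rangle\to\gamma$, $\langle v'^2\rangle\to\gamma'$ and $\langle vv'\rangle\to0$, for constants $\gamma,\gamma'$. Put $g_k=a^{\tau k}\cdot v/\sqrt N$ and $g'_k=a^{\tau k}\cdot v'/\sqrt N$. For continuous $f$ of polynomial growth,*

$$N^{-1}\sum_kf(g_k,g_k')\to\mathbb Ef(\sqrt\gamma Z,\sqrt{\gamma'}Z'),$$

*where $Z,Z'$ are independent standard Gaussians. Also, $\max_k|g'_k|\le\log N$ with probability $1-o(1)$.*

*Proof.* Take independent uniform $k,k'$. Given $v,v',k,k'$, the vector $(g_k,g_k',g_{k'},g_{k'}')$ is a sum of independent centered vectors with entries bounded by $N^{-1/2}$. The covariances between its two pairs are Fourier coefficients of $v^2$, $vv'$ and $v'^2$ at $k+k'$. By Parseval's identity, their mean squares are at most $1/N$.

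Lindeberg's theorem therefore gives two independent Gaussian pairs in the limit. Hoeffding's inequality gives uniform integrability, so the empirical average has the stated limiting mean and vanishing variance. Hoeffding's inequality also bounds the maximum. ∎

**Lemma 2.** *For $\tau\le T$ and continuous $f$,*

$$\langle f(m^\tau)\rangle\to\mathbb Ef(\mu_\tau),\qquad\max_{k\ne0}|\langle u^\tau\chi_k\rangle|\to0.$$

*Proof.* Let $i_1,i_2,i_3$ be independent uniform indices and $i_4=i_1+i_2+i_3$. Any two of the four are independent and uniform. We show by induction that $(m^\tau_{i_1},\dots,m^\tau_{i_4})$ converges in law to four independent copies of $\mu_\tau$.

This implies the first assertion by a second moment computation. It implies the second because, for $v=u^\tau-(1-q_\tau)$,

$$\mathbb E\sum_k\langle v\chi_k\rangle^4=\mathbb E\,v_{i_1}v_{i_2}v_{i_3}v_{i_4}\to0.$$

The case $\tau=0$ is trivial. Given the past and $\sigma^\tau$, the vector $\xi^\tau$ is a sum of independent centered vectors with entries bounded by $t/\sqrt N$. Its covariance $\Sigma$ has eigenvalues $t^2\pi_{\tau k}(1-\pi_{\tau k})$. All its diagonal entries equal the average eigenvalue, which tends to $\Delta_\tau$ by the induction hypothesis and Lemma 1. Moreover, $N^{-2}\sum_{ij}\Sigma_{ij}^2\le t^4/N$.

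By Lindeberg's theorem, the conditional law of the four chosen coordinates of $\xi^\tau$ tends to $\mathcal N(0,\Delta_\tau I_4)$. The update (S6) is continuous, so the induction closes. ∎

## II. FIELDS AT THE END OF LEARNING

Here we show that the noisy neuron fires on essentially the keys with $U_{\tau k}=1$, despite all the later updates.

Draw $W\sim Q_{m^T}$ and put $G_{\tau k}=a^{\tau k}\cdot W/\sqrt N$. Call $(\tau,k)$ *unsafe* if either of the following holds:

- $U_{\tau k}=0$ and $G_{\tau k}>(1-\epsilon)t-1$;
- $U_{\tau k}=1$ and $G_{\tau k}<(1-\epsilon)t+1$.

**Lemma 3.** *For $\tau<T$ and an independent uniform index $\kappa$, the quantity $\lambda^{-1}\limsup_N\mathbb P((\tau,\kappa)\text{ is unsafe})$ is negligible.*

*Proof.* Write $a=a^{\tau\kappa}$, $g=a\cdot m^\tau/\sqrt N$ and $c_{\tau'k}=\langle a\,u^{\tau'}a^{\tau'k}\rangle$. Summing Eq. (S6) over the stages gives

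$$G_{\tau\kappa}=g+t\langle u^\tau\rangle(U_{\tau\kappa}-\pi_{\tau\kappa})+X+\Gamma,\tag{S7}$$

where

$$X=t\sum_{\substack{\tau\le\tau'<T,\ k\\(\tau',k)\ne(\tau,\kappa)}}c_{\tau'k}(U_{\tau'k}-\pi_{\tau'k})+\frac{a\cdot(W-m^T)}{\sqrt N},$$

$$\Gamma=\frac{a\cdot\zeta}{\sqrt N},\qquad\zeta=\sum_{\tau\le\tau'<T}u^{\tau'}\big([\xi^{\tau'}]_\epsilon-\xi^{\tau'}\big).$$

*The clipping term.* The vector $\zeta$ does not depend on $\kappa$, so Parseval's identity gives $\mathbb E\Gamma^2=\mathbb E\langle\zeta^2\rangle$. The conditional variance of each coordinate of $\xi^{\tau'}$ is bounded and tends to $\Delta_{\tau'}\le t^2\lambda$. Rosenthal's inequality then gives $\limsup_N\mathbb E\langle(\xi^{\tau'})^8\rangle\le C(t^2\lambda)^4$. Since $([x]_\epsilon-x)^2\le x^8/\epsilon^6$ and $T\le1/\lambda$,

$$\limsup_N\mathbb P(|\Gamma|>1)\le C\epsilon^{-6}t^8\lambda^2.$$

This is $\lambda$ times a negligible factor, so we may assume $|\Gamma|\le1$.

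*The martingale term.* Reveal $\kappa$ and the history before stage $\tau$. Next reveal $\sigma^\tau$ one coordinate at a time. This builds $g$ as a martingale with increments bounded by $N^{-1/2}$ and variance tending to $q_\tau$. Then reveal $U_{\tau\kappa}$, the remaining variables in chronological order, and finally the coordinates of $W$. The terms of $X$ are martingale differences in this order, and they are of three kinds.

1. At stage $\tau$ we have $c_{\tau k}=\langle u^\tau\chi_{k+\kappa}\rangle$. By Lemma 2, these coefficients tend to zero uniformly over $k\ne\kappa$. By Parseval's identity, their contribution to the predictable variance is at most $t^2\theta_\tau$.

2. At a stage $\tau'>\tau$, apply Lemma 1 to $v=m^{\tau'}$ and $v'=au^{\tau'}$. Its hypothesis $\langle vv'\rangle\to0$ holds because the mean square over $\kappa$ is at most $1/N$. Since $c_{\tau'k}=g'_k/\sqrt N$, the coefficients tend to zero uniformly. By Eqs. (S3) and (S4), the variance contributed is at most
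$$t^2\sum_k\pi_{\tau'k}c_{\tau'k}^2\to t^2\,\mathbb E\pi_{\tau'}(\sqrt{q_{\tau'}}Z)\;\mathbb E(1-\mu_{\tau'}^2)^2\le(1+o_t(1))(q_{\tau'+1}-q_{\tau'}).$$

3. Sampling $W$ contributes increments bounded by $2/\sqrt N$, with variance tending to $1-q_T$.

Thus, for large $t$ and with probability $1-o(1)$, the increments of $g+X$ are bounded by a deterministic $o(1)$ and its predictable variance is at most $1+\epsilon/4$. Both bounds are predictable. We stop the martingale before either fails and apply Freedman's inequality.

*The case $U_{\tau\kappa}=0$.* By Eq. (S7), being unsafe implies $g+X>(1-\epsilon)t-2$. The limiting probability is at most

$$\exp\Big(-\frac{((1-\epsilon)t-2)^2}{2(1+\epsilon/4)}\Big).$$

This is $\lambda$ times a negligible factor, because $(1-\epsilon)^2/(1+\epsilon/4)\ge1-9\epsilon/4$.

*The case $U_{\tau\kappa}=1$.* Since $\langle u^\tau\rangle\to1-q_\tau$ and $\pi_{\tau\kappa}\le\theta_\tau$, being unsafe implies $g+X<(q_\tau-\epsilon)t+3$, outside an event of probability $o(1)$. For large $t$, either $g\le(q_\tau-\epsilon/3)t$ or $X\le-\epsilon t/3$.

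By Lemma 1 and the Gaussian tilt used in Eq. (S3), the first event occurs together with $U_{\tau\kappa}=1$ with limiting probability at most $\lambda e^{-\epsilon^2t^2/18}$. For the second, note that $X$ starts after $U_{\tau\kappa}$ is revealed. Freedman's inequality, applied conditionally, bounds the limiting joint probability by $\lambda e^{-\epsilon^2t^2/36}$. ∎

**Lemma 4.** *Given $\sigma$, the law of $(\pi_{\tau k},U_{\tau k},G_{\tau k})$ does not depend on $k$, and $\mathbb E[W_iW_j\mid\sigma]=\delta_{ij}$.*

*Proof.* Fix $c\in\mathbb F_2^p$. We have $\chi_ca^{\tau k}=a^{\tau,k+c}$, clipping is odd, and $u^\tau$ is even in $m^\tau$. Therefore the map

$$(m^\tau,U_{\tau k},W)\mapsto(\chi_cm^\tau,U_{\tau,k+c},\chi_cW),$$

applied at all stages, preserves the conditional law of the process. This proves the first assertion. For $i\ne j$, choosing $c$ with $\chi_c(i)\chi_c(j)=-1$ proves the second. ∎

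## III. WRITING AND READING SYMBOLS

We now use the random choices $U_{\tau k}$ to carry data. A *group* consists of $B=\lceil t/\lambda\rceil$ neurons that share $\sigma$. Set

$$R_\tau=\lfloor(1-2\epsilon)t\log_2(1/\theta_\tau)\rfloor,$$

and draw uniform matrices $F_\tau\in\mathbb F_2^{R_\tau\times B}$. By Eq. (S5),

$$\sum_{\tau<T}R_\tau\ge(1-s-O(\epsilon))B.\tag{S8}$$

*Writing.* The group receives independent uniform symbols $w_{\tau k}\in\mathbb F_2^{R_\tau}$. At $(\tau,k)$, let $P$ be the product law on $\mathbb F_2^B$ whose means are the values $\pi_{\tau k}$ of the $B$ neurons. Let $F_\tau P$ be its image under $F_\tau$.

Use a maximal coupling to turn $w_{\tau k}$ into a symbol $w'$ with law $F_\tau P$. Draw $\mathbf U$ from $P$ conditioned on $F_\tau\mathbf U=w'$, and use its entries in Eq. (S6). The write *fails* if $w'\ne w_{\tau k}$. Since $B$ is constant, this step takes a bounded number of operations.

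Given the past, $\mathbf U$ has law exactly $P$. Hence, given $(\sigma,F)$, the neurons are independent copies of the process of Section I. This use of random binning follows Ref. [17].

After the last stage, any neuron with $\langle h(m^T)\rangle<s$ is reset to $m=0$. Since $s_T>s$, Lemma 2 shows that a reset has probability $o(1)$.

*Reading.* Let $\hat a^{\tau k}$ be sign vectors, determined by $\sigma$, that differ from $a^{\tau k}$ in $o(N)$ places, uniformly in $\sigma,\tau,k$. To read $(\tau,k)$, present $\hat a^{\tau k}$ to the neurons, each with bias $-(1-\epsilon)t\sqrt N$. The neurons may also have $o(N)$ further inputs, with zero magnetizations. Return $F_\tau\mathbf Y$, where $\mathbf Y\in\mathbb F_2^B$ records which neurons fire.

**Lemma 5.** *Fix $\eta>0$. For $t$ and then $N$ large, all $R_\tau\ge1/\eta$, and there are $\sigma$, $F$ and a set $\mathcal T$ of stages such that*

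$$\sum_{\tau\in\mathcal T}R_\tau\ge(1-s-O(\epsilon))B,$$

*and each symbol with $\tau\in\mathcal T$ is read incorrectly with probability at most $\eta$.*

*Proof.* Let $P'$ be the restriction of $P$ to vectors of weight at least $(1-\epsilon)t$. Its atoms are at most $\theta_\tau^{(1-\epsilon)t}$. Two distinct vectors have the same image under $F_\tau$ with probability $2^{-R_\tau}$, and $P$ is independent of $F$. The expected squared $\ell^2$ distance between $F_\tau P'$ and the uniform measure of the same mass is therefore at most $\theta_\tau^{(1-\epsilon)t}$. By the Cauchy–Schwarz inequality,

$$\mathbb P(\text{write fails})\le\mathbb P\big(|\mathbf U|<(1-\epsilon)t\big)+\theta_\tau^{\epsilon t/2}.$$

Given $\sigma$, the weight $|\mathbf U|$ is binomial. By Lemma 4, its mean is $B\,\mathbb E[N^{-1}\sum_k\pi_{\tau k}\mid\sigma]$. By Lemma 1 and Eq. (S3), this tends to $(1+o_t(1))t$. Chebyshev's inequality shows that the limiting failure probability is $o_t(1)$.

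Let $\eta_\tau(\sigma,F)$ be the sum of the conditional probabilities that the write at $(\tau,k)$ fails, that $(\tau,k)$ is unsafe for some neuron, and that some neuron is reset. By Lemma 4, it does not depend on $k$. By Lemma 3 and $B\lambda\le t+1$, we have $\limsup_N\mathbb E\eta_\tau=o_t(1)$.

We may thus fix $(\sigma,F)$ with $T^{-1}\sum_\tau\eta_\tau\le\epsilon\eta/2$. The set $\mathcal T=\{\tau:\eta_\tau\le\eta/2\}$ omits at most $\epsilon T$ stages. The $R_\tau$ are of order $t^3$, with ratios bounded in terms of $s$. The omitted stages therefore cost only a fraction $O(\epsilon)$ in Eq. (S8).

Finally, Lemma 4 gives

$$\mathbb E\big[(W\cdot(\hat a^{\tau k}-a^{\tau k}))^2\mid\sigma\big]=\|\hat a^{\tau k}-a^{\tau k}\|^2=o(N).$$

The further inputs also contribute a field with second moment $o(N)$. With probability $1-o(1)$, all $B$ normalized fields differ from their values $G_{\tau k}$ by less than one. Outside the three events defining $\eta_\tau$, we then have $\mathbf Y=\mathbf U$ and $F_\tau\mathbf Y=w_{\tau k}$. ∎

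## IV. FROM SYMBOLS TO PATTERNS

Apply Lemma 5 with $\eta=2^{-60/\epsilon}$. Given $M$, let $p$ be the largest integer with $2^{p+p^{0.7}}\le M$. Then $M/N$ is of order $2^{p^{0.7}}$, and $M=N^{1+o(1)}$.

*Error correction.* Put $\ell=\lfloor p/10\rfloor$ and $\nu=\lfloor\epsilon\ell\rfloor$. For $\tau\in\mathcal T$, identify the symbols with the field of size $Q=2^{R_\tau}$. Choose a linear code of length $\ell$ and dimension $\lceil(1-3\epsilon)\ell\rceil$, with distance greater than $2\nu$ and dual distance greater than $\nu+1$.

A random subspace has these properties. Indeed, the expected numbers of violating words are at most $2^\ell Q^{1-\epsilon\ell}$ and $2^\ell Q^{1-(1-4\epsilon)\ell}$, and both tend to zero. The dual distance ensures that any $\nu+1$ coordinates of a uniform codeword are independent and uniform.

A *bank* consists of $\ell$ groups, and all groups use the same $(\sigma,F)$. A *cell* is a triple (bank, $\tau$, $k$) with $\tau\in\mathcal T$. It holds a word of

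$$\beta_\tau=R_\tau\lceil(1-3\epsilon)\ell\rceil$$

bits. We encode the word $\mathbb F_2$-linearly and write one symbol in each group. Stages outside $\mathcal T$ receive fresh random symbols.

If the words are independent and uniform, any $\nu+1$ groups of a bank receive independent uniform arrays of symbols. Their reading errors are then independent. The probability that a given reading of a cell has more than $\nu$ errors is at most

$$2^\ell\eta^{\nu+1}\le2^{-59\ell}\le N^{-5}.\tag{S9}$$

*Addresses.* Use

$$A=\Big\lceil\frac{M}{(1-3\epsilon)N\sum_{\tau\in\mathcal T}\beta_\tau}\Big\rceil$$

banks. The number $n=A\ell B$ of memory neurons is of order $2^{p^{0.7}}$. Since $A\to\infty$, Lemma 5 gives

$$\frac M{Nn}\ge1-s-O(\epsilon).\tag{S10}$$

The first $p$ bits of $x$ specify $k$. The next $p'=\lceil p^{0.8}\rceil$ bits specify the bank and $\tau$ through a fixed table. Since $2^{p'}/A\to\infty$, the table can give each pair a probability proportional to $\beta_\tau$, up to a factor $1+o(1)$. The following $\beta_\tau$ bits form a fingerprint $\varphi(x)\in\mathbb F_2^{\beta_\tau}$. In total we use $J=O(\log N)$ input bits, and $J\le d$ for large $M$.

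*Labels.* We follow the linear-system method for retrieval [18]. The number of patterns sent to a cell is binomial, with mean at most $(1-2\epsilon)\beta_\tau$. It exceeds $(1-\epsilon)\beta_\tau$ with probability at most $e^{-\epsilon^2\beta_\tau/3}$. Otherwise, the fingerprints in the cell are linearly dependent with probability at most $2^{-\epsilon\beta_\tau}$. Both bounds are below $N^{-5}$, because $R_\tau\ge1/\eta$.

If the fingerprints are linearly independent, choose the word $\omega$ of the cell uniformly among the solutions of

$$(-1)^{\omega\cdot\varphi(x)}=y\quad\text{for all }(x,y)\text{ sent to the cell}.\tag{S11}$$

Otherwise choose it uniformly. Because the labels are uniform, the words are independent and uniform given all the inputs. Eq. (S9) therefore applies. Reading the cell, decoding it and evaluating Eq. (S11) returns the label of any given training pattern with probability $1-O(N^{-5})$.

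## V. THE DEEP NETWORK

It remains to compute the keys and the output with $o(M)$ stochastic synapses. We first describe noiseless threshold circuits. The $J$ input bits, and any intermediate values needed later, are copied from layer to layer.

### A. Keys

Identify elements of $\mathbb F_2^p$ with subsets of $\{1,\dots,p\}$. Put $r_0=\lceil p^{0.6}\rceil$. For $0\le w\le p$, let $z_w=\lfloor w/2\rfloor-r_0$ and

$$P_w(z)=(-1)^{z_w}\prod_{j=z_w}^{z_w+2r_0-1}(2j+1-2z).$$

This polynomial takes odd values at the integers, and has sign $(-1)^z$ for $z_w\le z\le z_w+2r_0$. Define

$$\hat a_i^{\tau k}=\operatorname{sign}\big(\sigma_i^\tau P_{|k|}(|i\cap k|)\big).$$

For uniform $i$, the variable $|i\cap k|$ is binomial with mean $|k|/2$. By Hoeffding's inequality, $\hat a^{\tau k}$ differs from $a^{\tau k}$ in a fraction at most $2e^{-2(r_0-1)^2/p}=o(1)$ of the coordinates.

Newton's formula gives $P_w(z)=\sum_{j\le2r_0}c_{wj}\binom zj$, with integers $|c_{wj}|\le p^{O(r_0)}$. Consequently,

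$$\hat a_i^{\tau k}=\operatorname{sign}\sum_{\tau',\,w,\,|I|\le2r_0}\sigma_i^{\tau'}c_{w|I|}\mathbf 1[I\subseteq i]\;\mathbf 1[\tau=\tau',\ |k|=w,\ I\subseteq k].$$

Each key coordinate is thus one threshold gate on the last indicators, which we call features. The number of features and the sizes of the weights are at most $2^{O(p^{0.6}\log p)}=n^{o(1)}$.

Three layers of $N^{o(1)}$ gates with bounded weights compute the features. The first identifies the value of the $p'$ table bits and tests $|k|\ge w$. The second identifies $\tau$ and $|k|$. The third takes conjunctions.

### B. Decoder

From the $n$ memory outputs and the $J$ input bits, four layers select the $\ell B$ outputs of the addressed bank. Two of them evaluate the table, and two form an OR of ANDs.

For each $\tau$ and each set $E$ of $\nu$ positions, we test whether the symbols outside $E$ agree with a codeword. This is a conjunction of parity checks on the selected bits. When the test passes, the bits of the corresponding word are also parities of the selected bits. If at most $\nu$ symbols are wrong, some $E$ passes for the addressed $\tau$. Every such $E$ gives the correct word, since the distance exceeds $2\nu$.

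A parity takes two layers, which compute all thresholds of the sum and then their alternating sum. Two more layers select the word, one multiplies it bitwise by the fingerprint, and two compute Eq. (S11). The decoder thus has eleven layers including the output. It has $2^\ell N^{o(1)}\le N^{0.1+o(1)}$ gates, with bounded weights.

### C. Stochastic implementation

Fix $\rho>0$ with $h(\rho)\ge s$. Outside the memory neurons, all magnetizations will lie in $[-\rho,\rho]$. Together with the reset rule, this makes the network $s$-stochastic.

*Simulating a gate.* Consider a gate $\operatorname{sign}(\sum_jw_jz_j+b)$ with integer weights bounded by $\Lambda$. We can choose $b$ so that the argument always has absolute value at least $1/2$. Suppose that a layer of width $n'$ contains $r$ copies of each $z_j$.

Give a neuron magnetization $\rho w_j/\Lambda$ on these copies, zero magnetization elsewhere, and bias $\rho rb/\Lambda$. By Hoeffding's inequality, it disagrees with the gate with probability at most

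$$\exp\big(-\rho^2r^2/(8\Lambda^2n')\big).\tag{S12}$$

For a layer of $D$ gates, $r=\lceil D\Lambda^2\log^2N\rceil$ copies make this $e^{-\Omega(\log^2N)}$.

*Reading single activities.* The inputs and the memory outputs come without copies. To read an activity $z$ from a layer of width $n'$, give a neuron magnetization $\rho$ on $z$ and zero elsewhere. Choose its bias in $\{0,1\}$ so that the sum $Y$ of the bias and the other weighted inputs is even. The law of $Y$ does not depend on the activities, and $\mathbb P(Y=0)\ge c/\sqrt{n'}$. The mean output is

$$\gamma_0+\rho\,\mathbb P(Y=0)\,z,\qquad\gamma_0=\mathbb P(Y>0)-\mathbb P(Y<0).$$

To read $D$ activities, use $r=\lceil Dn'\log^2N\rceil$ such neurons for each. In the next layer, put magnetization $\rho$ on the $r$ neurons assigned to $z$, zero elsewhere, and bias $-\rho r\gamma_0$. Up to the bias, the field is a sum of $Dr$ independent signs. Its mean is $\rho^2r\,\mathbb P(Y=0)z$, so its sign equals $z$ except with probability $e^{-\Omega(\log^2N)}$. This layer can hold as many copies of $z$ as we need.

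The layers are arranged as follows.

| Hidden layers | Task | Width |
|---|---|---|
| 1 | Read the $J$ input bits | $O(d\log^4N)$ |
| 2–4 | Restore the bits and start the features | $N^{o(1)}$ |
| 5 | Features | $n^{o(1)}$ |
| 6 | Key, and $\lceil\sqrt N\log N\rceil$ copies of each input bit used | $N+o(N)$ |
| 7 | Memory, and one copy of each input bit used | $n+J$ |
| 8 | Read layer 7 | $N^{o(1)}$ |
| 9–20 | Restore, copy once, and run the first ten decoder layers | at most $N^{0.2+o(1)}$ |

Layer 7 receives $(1+o(1))Nn$ synapses, which is of order $M$. Layer 1 receives $O(d^2\log^4N)=o(M)$, and layer 6 receives $Nn^{o(1)}=o(M)$. All the other layers receive at most $M^{1/2+o(1)}$. By Eq. (S10), $M/S\ge\alpha$ once $\epsilon$ is small enough.

A union bound over patterns and neurons, together with Section IV, shows that $W$ fails to be a solution with probability at most $N^{-4+o(1)}\le M^{-2}$. This probability is over the data, the procedure and $W$. Markov's inequality gives Eq. (2) with probability at least $1-1/M$.

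The scalar chain, $\sigma$, $F$, $\mathcal T$, the codes and the table form the design. Only the magnetizations of the memory neurons depend on $\mathcal D$. They are computed by solving Eq. (S11), encoding the words, and running $T$ stages of Eq. (S6), all in polynomial time. This proves Theorem 1. ∎

## VI. BOUND FOR ARBITRARY DEPTH

We use the PAC-Bayes argument [19], with an extra step to account for the real biases.

Let $l_*$ be the first layer of width at most $\frac12\log_2M$. It may be the input or the output layer. For fixed $W$, the classifier is determined by:

- the weights $W$;
- the effective thresholds of the neurons in layers $1,\dots,l_*$;
- the Boolean function that the remaining layers compute on the at most $\sqrt M$ states of layer $l_*$.

A neuron with $n'$ inputs has $n'+2$ effective thresholds. In layers $1,\dots,l_*$ we have $n'>\frac12\log_2M$, so these thresholds take $o(S)$ bits in total.

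Let $P$ be the uniform law on all such descriptions. An $s$-stochastic network induces a law $Q$ on them with entropy at least $sS$. Hence, in bits,

$$\mathrm{KL}(Q\|P)\le(1-s+o(1))S+\sqrt M.$$

Let $\mathcal H$ be the number of training errors of a description. The variable

$$\mathcal Z=\mathbb E_P\big[2^M\delta^{\mathcal H}(1-\delta)^{M-\mathcal H}\big]$$

has mean one over the labels, so $\mathcal Z\le M$ with probability at least $1-1/M$. On that event, the Gibbs variational inequality gives

$$\mathrm{KL}(Q\|P)\ge M(1-H_2(\delta))-\log_2M$$

for every $Q$ with $\mathbb E_Q\mathcal H\le\delta M$. Comparing the two bounds proves Theorem 2. ∎

## VII. BOUND FOR SHALLOW NETWORKS

Constants in this Section depend only on $s$.

**Lemma 6.** *Let $X$ be a sum of $n$ independent signs with $\operatorname{Var}X\ge s^2n$. If $u\ge0$ and $1+u^2\le c_0n$, then each of the events $\pm(X-\mathbb EX)>u\sqrt n$ has probability at least $e^{-C_0(1+u^2)}$.*

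*Proof.* Let $r=\lfloor2u^2/s^2\rfloor+1$ and $v=s^2n/(2r)$. Taking $c_0$ small makes $v$ larger than any given constant. Each term has variance at most one, so we can split the terms into $r$ blocks of variance at least $v$.

By the Berry–Esseen theorem, each centered block exceeds $\sqrt v$ with probability at least $1/10$. If all of them do, then $X-\mathbb EX\ge r\sqrt v>u\sqrt n$. The other sign is identical. ∎

Pair the patterns, and put $\varepsilon_j=(y^{2j-1}-y^{2j})/2$ for $j\le M/2$. With probability $1-o(1)$, the following three properties hold.

(a) At least $M/5$ pairs have $\varepsilon_j\ne0$.

(b) The matrix with rows $x^{2j-1}-x^{2j}$ has squared operator norm at most $C(M+d)$.

(c) Every function $\psi(x)=\operatorname{sign}(w\cdot x+b)$ with $w\in\{\pm1\}^d$ satisfies
$$\Big|\sum_j\varepsilon_j\big(\psi(x^{2j-1})-\psi(x^{2j})\big)\Big|\le2\sqrt{dM}.$$

Property (b) is the standard norm bound for a matrix with independent, bounded, centered entries. Properties (a) and (c) follow from Hoeffding's inequality, since there are at most $2^d(d+2)$ functions $\psi$.

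Suppose that an $s$-stochastic network $\delta$-stores $\mathcal D$. Let $K$ be the width of its first layer, with $K=1$ for a perceptron. Let $m_1,\dots,m_K$ be the magnetization vectors of that layer. We have $S\ge Kd$.

*A narrow first layer.* Assume $K\le\log M$. By (a) and (b), some pair $x,x'$ with opposite labels satisfies

$$\sum_k\frac{d_k^2}d\le CK\Big(1+\frac dM\Big),\qquad d_k=m_k\cdot(x-x').$$

In particular, $d_k^2/d^2\le CK(1/d+1/M)=o(1)$.

The two mean fields of neuron $k$ differ by $d_k$. Either both are at least $-|d_k|/2$, or both are at most $|d_k|/2$. By Eq. (S1) and Lemma 6, some output of this neuron has probability at least $e^{-C_0(1+d_k^2/d)}$ on both inputs.

The neurons are independent, so some state of the first layer has probability at least $e^{-C_1K(1+d/M)}$ on both inputs, where $C_1\ge1$. Given this state, the output has the same law on $x$ and $x'$. Their labels are opposite, and therefore

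$$2\delta\ge e^{-C_1K(1+d/M)}.$$

Now suppose that $K\le\log(1/\delta)/(4C_1)$, which implies $K\le\log M$. For $\delta\le1/4$, the last inequality gives $M\le4C_1Kd/\log(1/\delta)$. This covers the perceptron when $\delta_0$ is small.

*A wide first layer.* Assume $K>\log(1/\delta)/(4C_1)$. We use a margin argument of the type introduced in Ref. [20].

Apart from its bias $b$, the output field is a sum of $K$ independent signs. Its mean is $f(x)=\sum_kv_k\bar z_k(x)$, where $v_k$ are the output magnetizations and $\bar z_k$ are the mean hidden activities. Its variance is at least $\sum_k(1-v_k^2)\ge s^2K$.

Take $u=c\sqrt{\log(1/\delta)}$. For $c$ and $\delta_0$ small, Lemma 6 applies and gives a probability greater than $\delta$. Hence $\delta$-storage forces $y(f(x)+b)>u\sqrt K$ on every pattern.

Each $\bar z_k$ is a convex combination of functions $\psi$. Summing over the pairs cancels the bias, and properties (a) and (c) give

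$$\frac{2M}5\,u\sqrt K\le\sum_j\varepsilon_j\big(f(x^{2j-1})-f(x^{2j})\big)\le2K\sqrt{dM}.$$

Thus $M\le25Kd/u^2\le CS/\log(1/\delta)$, which proves Theorem 3. ∎
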